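# A Short Proof That CLUSBIC Is Consistent for Gaussian and Regular Shape Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Shapes expanded in a common basis can be clustered by deciding which of them share a coefficient vector. Mirshahi, Partovi-Nia and Asgharian proposed the criterion CLUSBIC for this decision. We give a short proof of its consistency, for a fixed number of shapes and basis functions. Comparing every partition with the true coefficient vector reduces the theorem to two events that involve no partition. For Gaussian errors and an asymptotically nonsingular design, one algebraic inequality and Markov's inequality control both events. For a smooth likelihood with the usual score and Hessian conditions and a well-separated maximum, one Taylor bound suffices. No limit distribution is used. As a supplement, we derive the latter conditions for linear models with a bounded, asymptotically nonsingular design and a regular error density.

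## Introduction

The outline of a cell carries information about its function, so it is natural to ask which cells in a sample have the same shape. Mirshahi, Partovi-Nia and Asgharian [1] answer this question by minimizing CLUSBIC, a version of Schwarz's criterion [2], over the partitions of the sample. Their main theorem says that the minimizer is the true partition with probability tending to one.

Existing proofs of such theorems examine the candidate models one at a time. For Gaussian errors, [1] follows Nishii [3], decomposing each difference of criteria and estimating the tails of the terms. For other errors it follows Hong and Preston [4], using the asymptotic normality of constrained estimators. General consistency theorems rest on asymptotic normality [5], on the asymptotics of stochastic programs [6], or on empirical processes [7]. The short classroom argument takes the chi-squared limit of the likelihood ratio as given [8]. Gaussian partition selection is also treated in [9], through projection matrices and residual sums of squares. Several of these works address harder problems than ours.

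We use the same classical mechanism: a false constraint costs more likelihood than the penalty can refund, and a superfluous parameter gains less than the penalty charges. The simplification is that a deterministic lemma removes the partitions before any probability is computed. We then need no distribution theory for the fitted models, no constraint matrices and no sum over partitions. In the Gaussian case, a single inequality handles both kinds of error, with known or unknown variance.

Comparison with the true parameter is the "basic inequality" of M-estimation [10], and a similar benchmark appears in [7]. The closest precedent for our non-Gaussian step is Chen and Chen [11], who bound a concave log-likelihood by a quadratic near the true parameter, model by model. We use such a bound once, in the full model. The supplement combines Wald's covering argument [12] with Hellinger affinities, in the manner of Le Cam [13].

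After recalling the shape model, we state the results in Section 1 and apply them to dendrograms in Section 2. Section 3 concludes. Appendix A contains the entire proof of the theorem, and Appendices B and C prove the two complements.

## Shape Modelling

Shape $i$, for $i=1,\dots,D$, is observed at $N_i$ points and described by $\mathbf y_i=\mathbf X_i\boldsymbol\beta_i+\boldsymbol\varepsilon_i$, with $\boldsymbol\beta_i\in\mathbb R^K$. Each row of $\mathbf X_i$ lists the values of $K$ basis functions at one point. These rows are bounded for spherical harmonics and for Fourier bases. Modelling three Cartesian coordinates gives the same form, with $K$ tripled.

## 1 Shape Clustering

We fix the model in Subsection 1.1 and the criterion in Subsection 1.2. Subsection 1.3 states the consistency results.

### 1.1 Linear Models

Stacking the shapes gives

$$\mathbf y=\mathbf X\boldsymbol\beta^0+\mathbf e, \tag{1}$$

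where $\mathbf X$ is block diagonal with $N=\sum_iN_i$ rows, and $\boldsymbol\beta^0\in\mathbb R^{DK}$ is the true coefficient vector. Throughout, $D$, $K$ and $\boldsymbol\beta^0$ are fixed and $N\to\infty$. The design assumption of [1] is

$$\mathbf X^{\mathrm T}\mathbf X/N\to\mathbf H,\qquad \mathbf H\text{ positive definite}. \tag{2}$$

Let $\kappa$ be half the smallest eigenvalue of $\mathbf H$. For large $N$, we have $\|\mathbf X\mathbf h\|^2\ge\kappa N\|\mathbf h\|^2$ for all $\mathbf h$.

### 1.2 Clustering Bayesian Information Criterion (CLUSBIC)

For a partition $m$ of the shapes into $|m|$ clusters, let $V_m$ be the space of vectors $\boldsymbol\beta$ whose blocks agree within each cluster. Let $\ell$ be the log-likelihood, taken to be $-\infty$ outside the parameter space. Let $\tilde{\boldsymbol\beta}_m$ maximize $\ell$ over $V_m$; as in [1], the maximum is assumed to be attained. Then

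$$\mathrm{CLUSBIC}(m)=-2\ell(\tilde{\boldsymbol\beta}_m)+K|m|\log N .$$

For Gaussian errors with estimated variance, we take the profile log-likelihood $\ell(\boldsymbol\beta)=-\frac N2\log(\|\mathbf y-\mathbf X\boldsymbol\beta\|^2/N)$. This gives equation (18) of [1].

### 1.3 Consistency of CLUSBIC

The true partition $m_0$ puts $i$ and $j$ together exactly when $\boldsymbol\beta_i^0=\boldsymbol\beta_j^0$. The over-specified class $\mathcal M_2=\{m:\boldsymbol\beta^0\in V_m\}$ consists of $m_0$ and its refinements. The remaining partitions form the under-specified class $\mathcal M_1$. Write $p_N(m)$ for the probability that $m$ is selected, and put

$$G(\mathbf h)=2\{\ell(\boldsymbol\beta^0+\mathbf h)-\ell(\boldsymbol\beta^0)\}.$$

For non-Gaussian models, [1] appeals to the usual regularity conditions [14] and to the consistency of maximum likelihood [15]. We make these explicit as follows.

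- **(R1)** The score $\mathbf S=\nabla\ell(\boldsymbol\beta^0)$ is $\mathcal O_p(\sqrt N)$.
- **(R2)** For some $c>0$, the events $F_r=\{\nabla^2\ell(\boldsymbol\beta^0+\mathbf h)\preceq-cN\mathbf I\text{ for all }\|\mathbf h\|<r\}$ satisfy $\lim_{r\downarrow0}\liminf_N\Pr(F_r)=1$.
- **(R3)** For each $r>0$, $\sup_{\|\mathbf h\|\ge r}G(\mathbf h)/\log N\to-\infty$ in probability.

**Theorem 1.** *In each of the following cases, the probability that $m_0$ is the unique minimizer of* CLUSBIC *tends to one.*

*(i) Equations (1) and (2) hold and $\mathbf e\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$, with $\sigma^2>0$ known or estimated. In this case, moreover, $N^qp_N(m)\to0$ for every $m\in\mathcal M_1$ and $q>0$.*

*(ii) The log-likelihood is $C^2$ on a fixed neighbourhood of $\boldsymbol\beta^0$ and satisfies (R1)–(R3).*

*Proof.* See Appendix A. □

This is Theorem 2 of [1], together with the rate (a\*) that is proved there for Gaussian errors. In (ii), a nuisance parameter common to all partitions can be appended to $\boldsymbol\beta$ with no change in the proof.

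Condition (R1) is weaker than equation (22) of [1]. Condition (R2) follows from equation (21) there, in the locally uniform form needed for a Taylor expansion. Condition (R3) weakens the separation of order $N$ by which consistency of maximum likelihood is usually proved [12, 15].

A general likelihood needs some global condition such as (R3). For example, take two equal samples from $\mathcal N(\sin\beta_i,1)$ with $\boldsymbol\beta^0=(0,\pi)$. Then (R1) and (R2) hold, but the samples have the same law and are merged with probability tending to one. For the linear model of [1], however, separation need not be assumed.

**Proposition 1.** *Let (1) and (2) hold on the parameter space $\mathbb R^{DK}$, with uniformly bounded rows of $\mathbf X$. Let the errors be independent copies of $\varepsilon$, with density $f=\exp(w)$ and $w\in C^2(\mathbb R)$. Suppose that*

$$\mathrm E|w(\varepsilon)|<\infty,\qquad J:=\mathrm E\,w'(\varepsilon)^2=-\mathrm E\,w''(\varepsilon)<\infty,\qquad \lim_{\eta\downarrow0}\mathrm E\sup_{|v|\le\eta}|w''(\varepsilon+v)-w''(\varepsilon)|=0 .$$

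*Then (R1)–(R3) hold. If also $\int f^\tau<\infty$ for some $\tau\in(0,1)$, then $p_N(m)$ is exponentially small for every $m\in\mathcal M_1$.*

*Proof.* See Appendix C. □

The first hypothesis on $f$ gives meaning to the expected log-likelihood in equation (20) of [1]. The others are the usual conditions behind equations (21) and (22) there. Logistic and Student densities, including the Cauchy, satisfy all the hypotheses.

## 2 Application

In practice one does not search all partitions. One starts from singletons and repeatedly performs the merge that gives the smallest CLUSBIC. Our proof also covers this procedure. A related Gaussian result, for merges ordered by $t$-statistics, is in [9].

**Corollary 1.** *In either case of Theorem 1, with probability tending to one, the dendrogram contains $m_0$, and cutting it at the smallest* CLUSBIC *returns $m_0$.*

*Proof.* See Appendix B. □

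## 3 Conclusion

CLUSBIC can fail only if the likelihood is too large near the true parameter, or not small enough away from it. Under the hypotheses of Theorem 1, both possibilities are excluded without studying any fitted model.

The argument also repairs the non-Gaussian step of [1], whose equation (28) asserts a gap of order $N$ for every wrong partition. For over-specified partitions the Kullback–Leibler term vanishes, and the gap is only of order $\log N$.

## A

**Proof of Theorem 1.** Let $\delta$ be half the smallest distance between two distinct vectors $\boldsymbol\beta_i^0$, or $\delta=1$ if they are all equal. For $0<r\le\delta$, define the events

$$A_r=\{G(\mathbf h)\ge K\log N\text{ for some }\|\mathbf h\|<r\},$$

$$B_r=\{G(\mathbf h)\ge-DK\log N\text{ for some }\|\mathbf h\|\ge r\}.$$

**Lemma 1.** *If $m\ne m_0$ and $\mathrm{CLUSBIC}(m)\le\mathrm{CLUSBIC}(m_0)$, then $A_r$ or $B_r$ occurs. If moreover $m\in\mathcal M_1$, then $B_r$ occurs.*

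*Proof.* Put $\mathbf h=\tilde{\boldsymbol\beta}_m-\boldsymbol\beta^0$. Since $\ell(\tilde{\boldsymbol\beta}_{m_0})\ge\ell(\boldsymbol\beta^0)$,

$$G(\mathbf h)\ge(|m|-|m_0|)K\log N .$$

If $\|\mathbf h\|\ge r$, this gives $B_r$. Otherwise, shapes $i,j$ in the same cluster of $m$ satisfy $\|\boldsymbol\beta_i^0-\boldsymbol\beta_j^0\|=\|\mathbf h_i-\mathbf h_j\|<2\delta$, so $\boldsymbol\beta_i^0=\boldsymbol\beta_j^0$. Thus $m$ is a proper refinement of $m_0$. Hence $m\in\mathcal M_2$ and $|m|\ge|m_0|+1$, which gives $A_r$. □

It remains to bound the probabilities of these two events.

**Step 1. Gaussian model.** Take $N$ large. Let $\mathbf Q$ be the orthogonal projection onto the column space of $\mathbf X$. Put $s^2=\sigma^2$ if the variance is known, and $s^2=\|\mathbf e\|^2/N$ otherwise. We claim that, for $|a|\le N/2$,

$$G(\mathbf h)\ge a\quad\Longrightarrow\quad as^2+\tfrac14\|\mathbf X\mathbf h\|^2\le3\|\mathbf Q\mathbf e\|^2. \tag{3}$$

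Indeed, $2\mathbf e^{\mathrm T}\mathbf X\mathbf h=2(\mathbf Q\mathbf e)^{\mathrm T}\mathbf X\mathbf h\le2\|\mathbf Q\mathbf e\|^2+\frac12\|\mathbf X\mathbf h\|^2$, so

$$\|\mathbf e-\mathbf X\mathbf h\|^2\ge\|\mathbf e\|^2-2\|\mathbf Q\mathbf e\|^2+\tfrac12\|\mathbf X\mathbf h\|^2 .$$

With known variance, $G(\mathbf h)\ge a$ means $\|\mathbf e\|^2\ge\|\mathbf e-\mathbf X\mathbf h\|^2+a\sigma^2$, and (3) follows. With estimated variance, it means $\|\mathbf e\|^2\ge\exp(a/N)\|\mathbf e-\mathbf X\mathbf h\|^2$. Then (3) follows from $\exp(a/N)\ge1+a/N$ and $\frac12\le1+a/N\le\frac32$.

On $A_\delta$, take $a=K\log N$ in (3) to get $K\log N\le3\|\mathbf Q\mathbf e\|^2/s^2$. The ratio $\|\mathbf Q\mathbf e\|^2/s^2$ has mean $\operatorname{tr}\mathbf Q=DK$, because $\mathbf e/s$ has second-moment matrix $\mathbf I$ by spherical symmetry. Markov's inequality gives

$$\Pr(A_\delta)\le\frac{3D}{\log N}. \tag{4}$$

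On $B_\delta$, take $a=-DK\log N$ in (3) to get

$$\tfrac14\kappa\delta^2N\le W\log N,\qquad W=3\|\mathbf Q\mathbf e\|^2+DKs^2 .$$

Every moment of $W$ is bounded in $N$. Indeed, $\|\mathbf Q\mathbf e\|^2/\sigma^2$ is a sum of $DK$ squared standard normals, and $\mathrm E\,s^{2q}\le\mathrm E|e_1|^{2q}$ for $q\ge1$ by convexity. Markov's inequality gives

$$\Pr(B_\delta)=\mathcal O\{(\log N/N)^q\}\quad\text{for every }q\ge1. \tag{5}$$

Lemma 1, (4) and (5) prove both assertions of (i).

**Step 2. Non-Gaussian model.** Take $r\le\delta$ so small that $\ell$ is $C^2$ within distance $r$ of $\boldsymbol\beta^0$. On $F_r$, Taylor's formula gives, for $\|\mathbf h\|<r$,

$$G(\mathbf h)\le2\mathbf h^{\mathrm T}\mathbf S-cN\|\mathbf h\|^2\le\frac{\|\mathbf S\|^2}{cN}.$$

The right side is $\mathcal O_p(1)$ by (R1), so $\Pr(A_r\cap F_r)\to0$. Also $\Pr(B_r)\to0$ by (R3). Hence $\limsup_N\Pr(A_r\cup B_r)\le1-\liminf_N\Pr(F_r)$, which tends to zero with $r$ by (R2). Lemma 1 proves (ii). □

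**Remark.** The Gaussian proof in [1] also computes the limiting risk of the selected fit, and (3) recovers it. Let $\hat m$ be the selected partition, with loss $\|\mathbf X(\tilde{\boldsymbol\beta}_{\hat m}-\boldsymbol\beta^0)\|^2$. The loss is at most $\|\mathbf Q\mathbf e\|^2$ when $\hat m\in\mathcal M_2$, and at most $4W\log N$ when $\hat m\in\mathcal M_1$. By (4), (5) and Cauchy–Schwarz, the event $\hat m\ne m_0$ contributes $o(1)$ to the risk. The risk therefore converges to that of the fit under $m_0$, namely $\sigma^2K|m_0|$.

## B

**Proof of Corollary 1.** Suppose that neither $A_r$ nor $B_r$ occurs. As in the proof of Lemma 1, if $m\in\mathcal M_1$, then $V_m$ has no point at distance less than $r$ from $\boldsymbol\beta^0$. Thus $\ell(\tilde{\boldsymbol\beta}_m)<\ell(\boldsymbol\beta^0)$. For $m\in\mathcal M_2$ we have $\ell(\tilde{\boldsymbol\beta}_m)\ge\ell(\boldsymbol\beta^0)$.

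All merges at a given level carry the same penalty. While the current partition properly refines $m_0$, some merge stays in $\mathcal M_2$, so the best merge does too. The dendrogram therefore reaches $m_0$, which is the unique minimizer by Lemma 1. Appendix A shows that $\limsup_N\Pr(A_r\cup B_r)$ can be made arbitrarily small by the choice of $r$. □

## C Supplementary Material

**Proof of Proposition 1.** Write $\mathbf x_t^{\mathrm T}$ for the rows of $\mathbf X$, with $\|\mathbf x_t\|\le b$, so that $\ell(\boldsymbol\beta^0+\mathbf h)=\sum_tw(e_t-\mathbf x_t^{\mathrm T}\mathbf h)$. Cauchy–Schwarz gives $\int|f'|\le\sqrt J$. Hence $f$ is bounded and vanishes at infinity, and $\mathrm E\,w'(\varepsilon)=\int f'=0$. Also $J>0$, since $f$ is not constant.

*Condition (R1).* The score is $-\sum_tw'(e_t)\mathbf x_t$, so $\mathrm E\|\mathbf S\|^2\le Jb^2N$.

*Condition (R2).* Put $\psi(z)=\sup_{|v|\le br}w''(z+v)$. For small $r$, $\psi(\varepsilon)$ is integrable, with mean at most $-J/2$. For $\|\mathbf h\|<r$,

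$$N^{-1}\nabla^2\ell(\boldsymbol\beta^0+\mathbf h)\preceq N^{-1}\sum_t\psi(e_t)\mathbf x_t\mathbf x_t^{\mathrm T}\xrightarrow{p}\{\mathrm E\psi(\varepsilon)\}\mathbf H .$$

The convergence is the weak law with bounded weights: truncate $\psi$ and apply Chebyshev's inequality to the bounded part. Thus (R2) holds with $c=J\kappa/2$.

*Condition (R3).* Fix $r>0$ and put $\gamma=\sqrt{\kappa/2}$ and $\alpha=\gamma^2/b^2$. For large $N$ we have $\sum_t(\mathbf x_t^{\mathrm T}\mathbf h)^2\ge2\gamma^2N\|\mathbf h\|^2$, with each term at most $b^2\|\mathbf h\|^2$. Hence, for every $\mathbf h$,

$$|\mathbf x_t^{\mathrm T}\mathbf h|\ge\gamma\|\mathbf h\|\quad\text{for at least }\alpha N\text{ indices }t. \tag{6}$$

We first exclude large $\mathbf h$. The function $u=\log(\max f)-w$ is nonnegative and has bounded sublevel sets. Fix $C>\mathrm E\,u(\varepsilon)$. The event $E_N=\{\sum_tu(e_t)\le CN\}$ has probability tending to one. On $E_N$, the inequality $G(\mathbf h)\ge-N$ implies

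$$\sum_t\{u(e_t)+u(e_t-\mathbf x_t^{\mathrm T}\mathbf h)\}\le(2C+1)N .$$

So for some index in (6), both $e_t$ and $e_t-\mathbf x_t^{\mathrm T}\mathbf h$ lie in the bounded set $\{u\le(2C+1)/\alpha\}$. Therefore $\|\mathbf h\|\le R$ for a constant $R$, which we may take larger than $r$.

Next consider the shell $r\le\|\mathbf h\|\le R$. The affinity $\rho(v)=\int\sqrt{f(z)f(z-v)}\,dz$ is continuous and at most one. It equals one only at $v=0$, since a density cannot be periodic. Let $\bar\rho<1$ be its maximum on $\gamma r\le|v|\le bR$.

Put $f_\eta(z)=\sup_{|v|\le\eta}f(z+v)$. Since $f_\eta(z)-f(z)\le\int_{z-\eta}^{z+\eta}|f'|$, we have $\int(f_\eta-f)\le2\eta\sqrt J=:\omega^2$. Subadditivity of the square root and Cauchy–Schwarz give

$$\mathrm E\sqrt{f_\eta(\varepsilon-v)/f(\varepsilon)}\le\rho(v)+\omega .$$

Choose $\eta$ so small that $\theta=(\bar\rho+\omega)^\alpha(1+\omega)^{1-\alpha}<1$. Cover the shell by finitely many balls of radius $\eta/b$ centred in it, say $L$ of them. For such a ball $U$ with centre $\mathbf h^*$, independence and (6) yield

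$$\mathrm E\sup_{\mathbf h\in U}\exp\{G(\mathbf h)/4\}\le\prod_t\{\rho(\mathbf x_t^{\mathrm T}\mathbf h^*)+\omega\}\le\theta^N .$$

With $c'=\min(1,-2\log\theta)$, Markov's inequality now gives

$$\Pr\{G(\mathbf h)\ge-c'N\text{ for some }\|\mathbf h\|\ge r\}\le\Pr(E_N^c)+L\theta^{N/2}. \tag{7}$$

This proves (R3).

Finally, if $\int f^\tau<\infty$, then $\mathrm E\exp\{(1-\tau)u(\varepsilon)\}<\infty$. For $C$ large enough, Markov's inequality makes $\Pr(E_N^c)$ exponentially small. By (7), so is $\Pr(B_\delta)$, and Lemma 1 gives the last assertion. □

## References

1. Mirshahi M, Partovi-Nia V, Asgharian M. A model selection approach to hierarchical shape clustering with an application to cell shapes. bioRxiv. 2020; doi:10.1101/2020.04.29.067892.
2. Schwarz G. Estimating the dimension of a model. The Annals of Statistics. 1978;6:461–464.
3. Nishii R. Asymptotic properties of criteria for selection of variables in multiple regression. The Annals of Statistics. 1984;12:758–765.
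4. Hong H, Preston B. Bayesian averaging, prediction and nonnested model selection. Journal of Econometrics. 2012;167:358–369.
5. Sin CY, White H. Information criteria for selecting possibly misspecified parametric models. Journal of Econometrics. 1996;71:207–225.
6. Nguyen HD. PanIC: consistent information criteria for general model selection problems. arXiv:2303.03649. 2024.
7. Nguyen HD, Hirose K. Consistency of the Bayesian information criterion for model selection in exploratory factor analysis. arXiv:2604.07998. 2026.
8. Bierens HJ. Information criteria and model selection. Lecture notes, Pennsylvania State University; 2004.
9. Maj-Kańska A, Pokarowski P, Prochenka A. Delete or merge regressors for linear model selection. Electronic Journal of Statistics. 2015; arXiv:1505.04008.
10. van de Geer S. Empirical Processes in M-Estimation. Cambridge University Press; 2000.
11. Chen J, Chen Z. Extended BIC for small-n-large-P sparse GLM. Statistica Sinica. 2012;22:555–574.
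12. Wald A. Note on the consistency of the maximum likelihood estimate. The Annals of Mathematical Statistics. 1949;20:595–601.
13. Le Cam L. Convergence of estimates under dimensionality restrictions. The Annals of Statistics. 1973;1:38–53.
14. Sen PK, Singer JM. Large Sample Methods in Statistics: An Introduction with Applications. Chapman & Hall; 1994.
15. Newey WK, McFadden D. Large sample estimation and hypothesis testing. In: Handbook of Econometrics, vol. 4. Elsevier; 1994.
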